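\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sT}{\mathsf T}
\newcommand{\cL}{\mathcal L}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fc}{\mathfrak c}
\newcommand{\eH}{\varepsilon_H}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}

\title{Global Optimality of Single-Timescale Actor-Critic under Partial Observation: Near-Optimal Rates for Linear Quadratic Gaussian Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

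\begin{abstract}
Single-timescale actor-critic is known to find the optimal linear quadratic regulator when the state is observed. We prove that it also solves linear quadratic Gaussian (LQG) control, where the state is hidden, its dimension is unknown, and the plant may be unstable. The algorithm applies a TD(0) critic and a natural gradient actor to a window of recent inputs and outputs. It uses one sample per update, one trajectory, and no projection. From any stabilizing controller, with high probability, all iterates are stabilizing and $\widetilde{\mathcal O}(\epsilon^{-1})$ samples give a cost within $\epsilon$ of the optimum over all causal controllers. With decreasing exploration and whitened features, the regret is $\widetilde{\mathcal O}(\sqrt T)$. Both rates are optimal up to logarithmic factors. A switching rule removes all prior knowledge, including the stabilizing controller, and retains the regret rate almost surely.
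\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Observation & Method & Guarantee\\
\midrule
\cite{yang} & state & double-loop AC & $\widetilde{\mathcal O}(\epsilon^{-5})$ samples\\
\cite{ju} & state & double-loop AC & $\widetilde{\mathcal O}(\epsilon^{-1})$ samples\\
\cite{zhou} & state & multi-sample single-timescale AC & $\widetilde{\mathcal O}(\epsilon^{-1})$ samples\\
\cite{lixie} & state & stochastic policy gradient & $\widetilde{\mathcal O}(\epsilon^{-1})$ samples\\
\cite{cassel} & state & zeroth-order policy gradient & $\widetilde{\mathcal O}(\sqrt T)$ regret\\
\cite{cdz} & state & single-sample single-timescale AC & $\mathcal O(\epsilon^{-2})$ samples\\
\midrule
This paper & noisy output & single-sample single-timescale AC & $\widetilde{\mathcal O}(\epsilon^{-1})$ samples; $\widetilde{\mathcal O}(\sqrt T)$ regret\\
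\bottomrule
\end{tabular}
\caption{Model-free guarantees for linear quadratic control.}
\label{tab}
\end{table}

Actor-critic (AC) methods are usually run with proportional stepsizes for the actor and the critic. Chen, Duan and Zhao \cite{cdz} asked whether this single-timescale form can reach a global optimum on continuous spaces. They proved that it does for the linear quadratic regulator (LQR), with $\mathcal O(\epsilon^{-2})$ samples. Their theorem assumes that each sample comes from the current stationary distribution, that all iterates are stabilizing, and that the state is observed.

The last assumption is the most restrictive. Physical controllers see noisy measurements, and the corresponding benchmark is linear quadratic Gaussian (LQG) control. Policy optimization is much less well behaved there. The stabilizing controllers of the plant's order can form a disconnected set, and the cost has suboptimal stationary points \cite{tang}. The absence of spurious local minima was established only recently \cite{zhengtang}. A bootstrapped critic is also biased when its input is not a Markov state, and this can mislead the actor \cite{gozel}. Practitioners respond by stacking recent observations and running the same algorithm. This leads to our question:

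\emph{Does single-sample single-timescale AC, run on recent inputs and outputs along one trajectory, find the optimal LQG controller?}

We show that it does, at the rates that are optimal even with full observation (Table~\ref{tab}). A window of length $H$ is a Markov state up to an error exponentially small in $H$, but this fact does not reduce the problem to existing theory. The window must have length of order $\log(1/\epsilon)$, so any constant exponential in $H$ would change the rate. Its noise covariance and its state cost are both singular, whereas the usual LQR bounds divide by their smallest eigenvalues. Finally, low regret requires vanishing exploration. The stored inputs are then nearly determined by the rest of the history, and the critic's features can degenerate.

Our main tool is a change of coordinates that leaves the AC updates invariant. In these coordinates, every quantity governing the averaged dynamics is polynomial in $H$ and \emph{independent of the exploration level}. The contributions are as follows.

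$\bullet$ The updates of \cite{cdz}, applied to a window along one trajectory and without projections, keep the loop stable and find an $\epsilon$-optimal LQG controller in $\widetilde{\mathcal O}(\epsilon^{-1})$ steps (Theorem~\ref{t1}). The guarantee is for the last iterate.

$\bullet$ An anytime version, whose stepsize ratio is fixed forever, achieves $\widetilde{\mathcal O}(\sqrt T)$ regret (Theorem~\ref{t2}). To our knowledge these are the first global guarantees for a temporal-difference AC method in LQG, and the first $\sqrt T$ regret bound for a model-free method in LQG.

$\bullet$ A single algorithm, given only the input and output dimensions, achieves this regret rate almost surely on every plant in the class (Theorem~\ref{t3}).

\subsection{Related Work}

\textbf{Actor-critic and LQR.} Gradient domination for LQR is due to \cite{fazel}, and Table~\ref{tab} lists the closest model-free results. Stability and geometric convergence of a single-loop Bellman iteration for LQR are proved in \cite{nalee}. Our joint treatment of actor and critic follows the viewpoint of \cite{og,cdz}. For finite partially observed problems, window policies have been studied with Q-learning \cite{kara} and with double-loop natural AC \cite{cayci}.

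\textbf{Policy optimization for LQG.} The landscape is studied in \cite{tang,zhengtang,duan}, and \cite{umenberger} obtains global convergence for filtering. Input-output windows were used for model-free control in \cite{lewis,zhaofu}, in settings where a finite window determines the state. For LQG, \cite{sadamoto} proves convergence to approximately stationary points in such a parametrization. The closest work is \cite{fallah}, which reports gradient domination for a history parametrization and analyzes policy gradient with exact gradients or with batches of rollouts.

\textbf{Model-based learning of LQG.} Methods that identify the plant achieve $\widetilde{\mathcal O}(\sqrt T)$ regret for stable or stabilized systems \cite{ssh}, and logarithmic regret under an additional excitation condition \cite{lale}. Classical self-tuning results use known orders and a positive-real condition on the noise model \cite{guo}.

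\textbf{Borrowed tools.} We use long autoregressive approximations \cite{ljung}, the contraction argument for on-policy TD \cite{tvr}, and the Poisson equation for Markovian noise \cite{bmp}. Preconditioning TD by second moments appears in \cite{choi}. The search through a dense set of controllers in Theorem~\ref{t3} is M{\aa}rtensson's idea \cite{martensson}.

\textbf{Notation.} We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $|w|_P^2=w^\top Pw$. A matrix is stable if its spectral radius is less than one.

\section{Preliminaries}

\subsection{Linear Quadratic Gaussian Control}

The plant has input $u_t\in\R^k$ and output $y_t\in\R^p$, and is given in innovations form:
\begin{equation}\label{plant}
x_{t+1}=Ax_t+Bu_t+Le_t,\qquad y_t=Cx_t+e_t,\qquad x_0=0.
\end{equation}
The $e_t\sim\mathcal N(0,S)$ are independent, $S\succ0$, $(A,B)$ is stabilizable, and $A-LC$ is stable. Every stabilizable and detectable plant with nondegenerate Gaussian process and measurement noise, started with the steady-state Kalman covariance, has such a representation \cite{am}. In it, $x_t$ is the Kalman prediction. LQR is the case $C=I$, $L=A$.

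As in \cite{lale}, the cost is $c_t=y_t^\top Qy_t+u_t^\top Ru_t$ with $Q,R\succ0$. The learner sees outputs and costs and knows none of the matrices. Define
\[
J(\pi)=\limsup_{T\to\infty}\frac1T\E\sum_{t<T}c_t,\qquad J^*=\inf_\pi J(\pi),\qquad \Reg(T)=\sum_{t<T}(c_t-J^*).
\]
The infimum is over all causal controllers, including nonlinear, time-varying and randomized ones.

Put $o_t=(y_t,u_t)$, with $o_t=0$ for $t<0$. Since $x_{t+1}=(A-LC)x_t+[L\ B]o_t$,
\begin{equation}\label{arx}
y_t=\sum_{i\ge1}\Theta_io_{t-i}+e_t,\qquad \Theta_i=C(A-LC)^{i-1}[L\ B].
\end{equation}

\subsection{Window Policies}

For a window length $H$, let $s_t=(o_{t-H+1},\dots,o_{t-1},y_t)$ and $z_t=(s_t,u_t)$. Let $\sC$ select the last block of $s_t$, so that $y_t=\sC s_t$. Then
\begin{equation}\label{window}
s_{t+1}=\sA s_t+\sB u_t+\sC^\top(e_{t+1}+r_t),\qquad r_t=\sum_{i>H}\Theta_io_{t+1-i},
\end{equation}
where $[\sA\ \sB]$ shifts the window and appends the first $H$ terms of \eqref{arx}. Deleting $r_t$ gives the \emph{truncated model}, which is used only in the analysis.

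A \emph{gain} $K$ defines the controller $u_t=-Ks_t$, whose cost on the true plant is $J(K)$. Gains are extended to longer windows by padding with zeros. Under $u_t=-Ks_t+w_t$, equation \eqref{arx} and the control law together read
\begin{equation}\label{loop}
\sum_{i\ge0}M_io_{t-i}=(e_t,w_t),
\end{equation}
where $M_0$ is triangular with unit diagonal. The power series $M_K(q)=\sum_iM_iq^i$ therefore has an inverse, which is the closed-loop impulse response. Let $\|\cdot\|_1$ be the sum of the spectral norms of the coefficients. This norm is submultiplicative.

We call $K$ \emph{stabilizing} if $\|M_K^{-1}\|_1<\infty$. This is ordinary internal stability: initial conditions enter \eqref{loop} as a summable forcing term, and $x_t$ is a stable filter of $o_t$. Any stabilizing finite-dimensional linear controller can be written as a stabilizing gain, using a deadbeat observer for its minimal realization.

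\section{Single-sample Single-timescale Actor-Critic}

One number records the size of the problem.

\begin{assumption}\label{ass}
We are given a gain $K_0$ and a number $\kappa\ge p+k$ such that
\[
\kappa^{-1}I\preceq Q,R,S\preceq\kappa I,\qquad \|\Theta_i\|\le\kappa e^{-i/\kappa},\qquad \|K_0\|\le\kappa,\qquad\|M_{K_0}^{-1}\|_1\le\kappa,
\]
and the window of $K_0$ has length at most $\kappa$.
\end{assumption}

Every plant \eqref{plant} and every stabilizing $K_0$ satisfy this for all large $\kappa$. Nothing is assumed about later iterates. The hidden dimension does not appear, and neither controllability nor observability is required.

The critic is a quadratic form $z^\top\Omega z$. Its blocks $\Omega^{21}$ and $\Omega^{22}$ refer to the partition $z=(s,u)$. The scalar $\eta$ estimates the average cost.

\begin{algorithm}[H]
\caption{Actor-critic on a window}\label{alg1}
\begin{algorithmic}[1]
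\STATE \textbf{Input:} window $H$, exploration $\sigma$, matrix $G\succ0$, stepsize $\beta$, ratio $\lambda$, length $n$, initial $K,\Omega,\eta$.
\FOR{$t=0,\dots,n-1$}
\STATE Draw independent $\zeta_t,\zeta'_t\sim\mathcal N(0,I_k)$. Apply $u_t=-K_ts_t+\sigma\zeta_t$ and observe $c_t,y_{t+1}$.
\STATE $z'_t=(s_{t+1},-K_ts_{t+1}+\sigma\zeta'_t)$ and $d_t=c_t-\eta_t+z_t'^\top\Omega_tz'_t-z_t^\top\Omega_tz_t$.
\STATE $\eta_{t+1}=\eta_t+\beta(c_t-\eta_t)$.
\STATE $\Omega_{t+1}=\Omega_t+\beta d_t\,G^{-1}z_tz_t^\top G^{-1}$.
\STATE $K_{t+1}=K_t-\lambda\beta(\Omega_t^{22}K_t-\Omega_t^{21})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $G=I$ these are the three updates of \cite{cdz}, with the window in place of the state and with the projections and stationary sampling removed.

The anytime version works in epochs. For absolute constants $a,a'$ and a confidence level $\delta$, set
\begin{gather*}
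\Lambda_0=(\kappa\log(1/\delta))^{a'},\qquad H_0=\lceil\kappa\log(16\Lambda_0^a)\rceil,\qquad\lambda=(\kappa H_0)^{-a},\\
\Lambda_j=(j+1)\Lambda_0,\quad H_j=(j+1)H_0,\quad\beta_j=16^{-j}\Lambda_j^{-a},\quad n_j=\lceil\Lambda_j^a/\beta_j\rceil,\quad\tau_j=\lceil\Lambda_j^a\rceil.
\end{gather*}

\begin{algorithm}[H]
\caption{Anytime actor-critic, with $\sigma_j\equiv1$ or $\sigma_j=2^{-j}$}\label{alg2}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg1} with $(H_0,1,I,\beta_0,\lambda,n_0)$ from $(K_0,0,0)$.
\FOR{$j=1,2,\dots$}
\STATE Pad $K,\Omega$ to window $H_j$. Subtract $(\sigma_{j-1}^2-\sigma_j^2)\Tr\Omega^{22}$ from $\eta$.
\STATE \emph{Calibration:} apply $u_t=-Ks_t+\sigma_j\zeta_t$ for $2\tau_j$ steps. Let $G$ be the average of $z_tz_t^\top$ over the last $\tau_j$ steps (or $I$ if that average is singular).
\STATE Run Algorithm~\ref{alg1} with $(H_j,\sigma_j,G,\beta_j,\lambda,n_j)$ from the current $(K,\Omega,\eta)$.
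\ENDFOR
\end{algorithmic}
\end{algorithm}

Up to time $t$, the memory, the work per step and the total number of calibration steps are polylogarithmic in $t$.

\section{Main Theory}

Throughout, $0<\delta\le1/3$. There are absolute constants $a,a',b$ for which the following theorems hold.

\begin{theorem}\label{t1}
Under Assumption~\ref{ass}, let $H\ge\kappa\log T$, $0<\lambda\le(\kappa H)^{-a}$ and $\Lambda=\kappa H\log(T/\delta)/\lambda$, and suppose $T\ge\Lambda^{3a}$. Run Algorithm~\ref{alg1} for $T$ steps from $(K_0,0,0)$ with $\sigma=1$, $G=I$ and $\beta=\Lambda^a/T$. With probability at least $1-\delta$, every $K_t$ is stabilizing, every $|o_t|\le\Lambda^b$, and
\[
J(K_T)-J^*\le\frac{\Lambda^b}{T}.
\]
\end{theorem}

Taking the smallest admissible $H$ and the largest admissible $\lambda$ gives sample complexity $\epsilon^{-1}\,\mathrm{poly}(\kappa,\log(1/(\epsilon\delta)))$. As in \cite{cdz}, the threshold on the ratio $\lambda$ depends on the feature dimension. In Theorem~\ref{t1} it is thus inverse polylogarithmic in $1/\epsilon$. In the next theorem the ratio depends on neither the accuracy nor the horizon.

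\begin{theorem}\label{t2}
Under Assumption~\ref{ass}, run Algorithm~\ref{alg2} and put $\Pi_t=(\kappa\log(t/\delta))^b$. With probability at least $1-\delta$, simultaneously for all $t\ge1$, the gain $K_t$ is stabilizing, $|o_t|\le\Pi_t$, and:
\begin{enumerate}
\item[(a)] if $\sigma_j\equiv1$, then $J(K_t)-J^*\le\Pi_t/t$;
\item[(b)] if $\sigma_j=2^{-j}$, then $\Reg(t)\le\Pi_t\sqrt t$ and $J(K_t)-J^*\le\Pi_t/\sqrt t$.
\end{enumerate}
\end{theorem}

The powers of $t$ in (a) and in the regret bound match the lower bounds known for LQR, for excess cost \cite{wagenmaker} and for regret \cite{sf}. Those bounds apply to model-based methods too.

\begin{theorem}\label{t3}
There is a rule for restarting Algorithm~\ref{alg2}, depending only on $p$ and $k$, such that for every plant \eqref{plant} and all $Q,R\succ0$,
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\sqrt T\log^bT}<\infty\qquad\text{almost surely.}
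\]
\end{theorem}

Theorem~\ref{t3} gives no bound on the transient. Without a stabilizing controller, the transient can be exponential in the dimension even under full observation \cite{chenhazan}.

\subsection{Proof Sketch}

Complete proofs are in the Supplementary Material.

\textbf{Step 1: Truncation error analysis.} The truncated model is an LQR with singular noise and singular state cost. Its optimal value exceeds $J^*$ by at most $\mathrm{poly}(\kappa H)e^{-H/\kappa}$, and its good gains stabilize the true plant.

\textbf{Step 2: Normalization.} We whiten $s$ by its optimal stationary covariance, measure actions from the optimal action in units of $\sigma$, and subtract the optimal value function from the critic. The whitened optimal transition matrix is a contraction whose eigenvalues do not depend on $\sigma$. Such a matrix mixes in polynomial time, however ill-conditioned the whitening is. This gives gradient domination and positivity of the TD operator uniformly in $\sigma$.

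\textbf{Step 3: Interconnected system analysis.} We measure the actor by the trace of its normalized value matrix, which controls every direction of the window. Adding a multiple of the critic error gives a Lyapunov function whenever the ratio $\lambda$ times the squared initial error is small. Later epochs start near the optimum, so the ratio need not shrink as the window grows.

\textbf{Step 4: Single-trajectory analysis.} One induction bounds the state, the accumulated noise and the Lyapunov function together. The normalized error settles at order $\sqrt\beta/\sigma^2$.

\textbf{Step 5: Global convergence and regret.} The excess cost is then of order $\beta/\sigma^2$, with $\beta$ of order $1/t$. Stability allows $\sigma^2$ to be of order $\sqrt\beta$, which makes the total cost of exploration of order $\sqrt t$.

\section{Conclusion and Discussion}

Partial observation does not prevent single-timescale AC from reaching the global optimum of linear quadratic control, and it changes the optimal rates by at most logarithmic factors. We have not optimized the polynomial dependence on $\kappa$ or the powers of the logarithms. The learned controller has order logarithmic in $1/\epsilon$. Our results do not address policy search restricted to controllers of the plant's own order.

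\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proof of Main Theorems}

Put $N=\kappa H$ and $\eH=e^{-H/\kappa}$. We write $x\lesssim y$ for $x\le N^{O(1)}y$, and $x\asymp y$ when both $x\lesssim y$ and $y\lesssim x$. For symmetric matrices these refer to the semidefinite order. A quantity is \emph{small} if it is at most $N^{-a}$ for a sufficiently large constant $a$.

Exponents in a conclusion, and the required degree of smallness, may depend on the exponents in the hypotheses and on nothing else. In particular, they never depend on $\sigma\in(0,1]$. We work under Assumption~\ref{ass}, with $H\ge\kappa$ and $\eH$ small. The lemmas are proved in Appendix~\ref{appB}.

\subsection{Truncation error analysis}

Say that a matrix $X$ of dimension at most $N^{O(1)}$ \emph{decays} if $\sum_{j\ge0}\|X^j\|^2\lesssim1$.

\begin{lemma}\label{decay}
(a) Suppose $X$ decays and let $\mathcal X=\sum_j(X^j)^\top X^j$. Then $I\preceq\mathcal X\lesssim I$ and $|Xw|_{\mathcal X}\le(1-N^{-O(1)})|w|_{\mathcal X}$. Small perturbations of $X$ decay. The matrix $X^j$ and its first two derivatives in $X$ have norm $\lesssim e^{-j/N^{O(1)}}$.

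(b) If $\|X\|\le1$ and the spectral radius of $X$ is at most $1-N^{-O(1)}$, then $X$ decays.
\end{lemma}

When $\sA_K=\sA-\sB K$ is stable, let $s^\top P_Ks$ be the total cost of the noiseless truncated model started at $s$. Put $W=\sC^\top S\sC$.

\begin{lemma}\label{trunc}
(a) $\sA_{K_0}$ is stable and $\|P_{K_0}\|\lesssim1$. The truncated model has an optimal gain $K_*$, with $\sA_{K_*}$ stable and $P_*:=P_{K_*}\preceq P_{K_0}$. For $R_*=R+\sB^\top P_*\sB$,
\begin{equation}\label{square}
z^\top\Omega_*z:=|\sC s|_Q^2+|u|_R^2+|\sA s+\sB u|_{P_*}^2=|s|_{P_*}^2+|u+K_*s|_{R_*}^2.
\end{equation}

(b) If $\sA_K$ is stable and $\|P_K\|\lesssim1$, then $\|K\|\lesssim1$, $\sA_K$ decays, $K$ stabilizes the true plant, and $|J(K)-\Tr(P_KW)|\lesssim\eH$.

(c) The number $J_H=\Tr(P_*W)$ satisfies $J_H-J^*\lesssim\eH$.

(d) Let $G_*$ be the stationary covariance of $z$ in the truncated model under $u=-K_*s+\sigma\zeta$. Then $\sigma^2I\lesssim G_*\lesssim I$.
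\end{lemma}

Along any trajectory of the true plant, \eqref{window} and \eqref{square} give
\begin{equation}\label{bellman}
c_t+|s_{t+1}|_{P_*}^2-|s_t|_{P_*}^2=J_H+|u_t+K_*s_t|_{R_*}^2+\mu_t+\rho_t.
\end{equation}
Here $|\rho_t|\lesssim|z_t||r_t|+|r_t|^2$, and
\[
\mu_t=2(\sA s_t+\sB u_t+\sC^\top r_t)^\top P_*\sC^\top e_{t+1}+|\sC^\top e_{t+1}|_{P_*}^2-J_H
\]
has mean zero given the history through $u_t$.

\subsection{Normalized coordinates}

Let $\Sigma$ be the $s$-block of $G_*$. Define
\[
\xi=\Sigma^{-1/2}s,\qquad v=\frac{u+K_*s}{\sigma},\qquad\psi=(\xi,v)=\sT z,\qquad D=\frac{(K-K_*)\Sigma^{1/2}}{\sigma}.
\]
Then $\sT G_*\sT^\top=I$, so $\|\sT^{-1}\|\lesssim1$ and $\|\sT\|\lesssim1/\sigma$. The policy becomes $v=-D\xi+\zeta$. The successor of $\xi$ in the truncated model is
\[
\xi^+=\hat A\xi+\hat Bv+\Sigma^{-1/2}\sC^\top e,\qquad\hat A=\Sigma^{-1/2}\sA_{K_*}\Sigma^{1/2},\qquad\hat B=\sigma\Sigma^{-1/2}\sB.
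\]
With $\hat W=\hat B\hat B^\top+\Sigma^{-1/2}W\Sigma^{-1/2}$, the Lyapunov equation for $\Sigma$ becomes
\begin{equation}\label{white}
\hat A\hat A^\top+\hat W=I.
\end{equation}

Put $\hat A_D=\hat A-\hat BD$, which is similar to $\sA_K$, and $F=[\hat A\ \hat B]$. If $\hat A_D$ is stable, \eqref{square} shows that $X_D=\sigma^{-2}\Sigma^{1/2}(P_K-P_*)\Sigma^{1/2}$ solves
\begin{equation}\label{XD}
X_D=D^\top R_*D+\hat A_D^\top X_D\hat A_D.
\end{equation}
Define
\begin{align*}
f(D)&=\Tr X_D,& \Psi_D&=\diag(0,R_*)+F^\top X_DF,\\
h_D&=\Tr R_*+\Tr(X_D\hat W),& E_D&=\Psi_D^{22}D-\Psi_D^{21}.
\end{align*}
Let $\Sigma_D$ and $Z_D$ be the stationary covariances of $\xi$ and $\psi$ in the truncated model. The transition matrix of $\psi$ is $\Phi_D=\binom{I}{-D}F$. Call $D$ \emph{tame} if $\hat A_D$ is stable and $f(D)\lesssim1$. In particular, $D=0$ is tame.

\begin{lemma}[Geometry uniform in $\sigma$]\label{geom}
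If $D$ is tame, so are its small perturbations, and:
\begin{enumerate}
\item[(a)] $\hat A_D$ decays, $Z_D\asymp I$, and $\|P_K\|\lesssim1$;
\item[(b)] $f(D)\asymp|D|^2\asymp|E_D|^2$;
\item[(c)] $\nabla f(D)=2E_D\Gamma_D$ with $I\preceq\Gamma_D\lesssim I$, and the derivative of $(\Psi_D,h_D)$ has norm $\lesssim\sqrt{f(D)}$;
\item[(d)] $\langle\Delta,Z_D(\Delta-\Phi_D^\top\Delta\Phi_D)Z_D\rangle\gtrsim|\Delta|^2$ for every symmetric $\Delta$.
\end{enumerate}
\end{lemma}

Since $W\preceq\Sigma$, we have $\Tr((P_K-P_*)W)\le\sigma^2f(D)$. Lemmas~\ref{trunc} and~\ref{geom} thus show that for tame $D$,
\begin{equation}\label{gap}
K\text{ is stabilizing},\qquad J(K)-J^*\lesssim\sigma^2|D|^2+\eH.
\end{equation}

Normalize the critic and the cost estimator by
\[
z^\top\Omega z=|s|_{P_*}^2+\sigma^2\psi^\top\Psi\psi,\qquad\eta=J_H+\sigma^2h,\qquad\hat G=\sT G\sT^\top,
\]
and collect the errors in $\theta=(D,\ \Psi-\diag(0,R_*),\ h-\Tr R_*)$. Substitution gives $(\Omega^{22}K-\Omega^{21})\Sigma^{1/2}=\sigma(\Psi^{22}D-\Psi^{21})$. Algorithm~\ref{alg1} is therefore exactly $\theta_{t+1}=\theta_t+\beta g_t$, where
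\begin{equation}\label{update}
g_t=\Big(-\lambda(\Psi_t^{22}D_t-\Psi_t^{21}),\ \ \frac{d_t}{\sigma^2}\hat G^{-1}\psi_t\psi_t^\top\hat G^{-1},\ \ \frac{c_t-\eta_t}{\sigma^2}\Big).
\end{equation}

\subsection{Interconnected system analysis}\label{sec:drift}

Suppose $\hat G\asymp I$ and $\lambda\le1$. Let $\omega_t=(\zeta_t,S^{-1/2}e_{t+1},\zeta'_t)$. This standard Gaussian vector is independent of the history $\mathcal F_t$ through $y_t$.

Let $g(\theta,\xi,\omega)$ be \eqref{update} computed with $\xi^+$ in place of the true successor. Because $\|\sT^{-1}\|\lesssim1$, it is a polynomial of degree $O(1)$ with coefficients $\lesssim\sigma^{-2}$. Let $\bar g(\theta)$ be its mean for $\xi\sim\mathcal N(0,\Sigma_D)$.

Put $\Delta=\Psi-\Psi_D$, $\gamma=h-h_D$ and $\psi'=(\xi^+,-D\xi^+ +\zeta')$. Equation \eqref{XD} gives
\[
\psi^\top\Psi_D\psi+h_D=|v|_{R_*}^2+\E[\psi'^\top\Psi_D\psi'\mid\psi].
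\]
Together with \eqref{bellman} for $r_t=0$, this yields
\[
\E[d/\sigma^2\mid\psi]=-\gamma-\big(\psi^\top\Delta\psi-\E[\psi'^\top\Delta\psi'\mid\psi]\big).
\]
By stationarity, the bracket is the centered quadratic form with matrix $\Delta-\Phi_D^\top\Delta\Phi_D$. The Gaussian fourth-moment formula then gives
\begin{equation}\label{mean}
\begin{aligned}
\bar g^D&=-\lambda(E_D+\Delta^{22}D-\Delta^{21}),\qquad\qquad\bar g^h=-\gamma,\\
\bar g^\Psi&=-\hat G^{-1}\big(\gamma Z_D+2Z_D(\Delta-\Phi_D^\top\Delta\Phi_D)Z_D\big)\hat G^{-1}.
\end{aligned}
\end{equation}
No negative power of $\sigma$ remains.

Let $U=|\hat G^{1/2}\Delta\hat G^{1/2}|^2+w\gamma^2$. For fixed tame $D$, Lemma~\ref{geom}(d) bounds its derivative along $(\bar g^\Psi,\bar g^h)$ by
\[
-N^{-O(1)}|\Delta|^2+N^{O(1)}|\gamma||\Delta|-2w\gamma^2.
\]
For a large enough $w=N^{O(1)}$ this is at most $-N^{-O(1)}U$. By Lemma~\ref{geom}(b,c), the motion of $D$ adds a term $\lesssim\sqrt U\sqrt f\,|\bar g^D|\lesssim\lambda\sqrt{Uf}(\sqrt f+\sqrt U)$. Also,
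\[
\langle\nabla f,\bar g\rangle\le-2\lambda|E_D|^2+\lambda N^{O(1)}|E_D||\Delta|.
\]
Fix a tame initial $D_0$. These estimates give a number $1\le\fm\lesssim1$ such that, whenever $f(D)\le f(D_0)+2$,
\begin{equation}\label{system}
\langle\nabla f,\bar g\rangle\le\lambda\Big(-\frac f\fm+\fm U\Big),\qquad
\langle\nabla U,\bar g\rangle\le-\frac U\fm+\lambda\fm\sqrt f\big(\sqrt{fU}+U\big).
\end{equation}
Moreover $f+U\asymp|\theta|^2$, since $(\Psi_D,h_D)$ is within $\lesssim f(D)$ of its value at $D=0$.

Set $\varrho=\fm^{-8}/128$ and
\[
\cL=f+4\lambda\fm^2U,\qquad\mathcal S=\{\theta:\hat A_D\text{ is stable},\ \cL(\theta)\le\cL(\theta_0)+\varrho\}.
\]
Suppose $\lambda|\theta_0|^2$ is small. Then $\cL(\theta_0)\le f(D_0)+1$ and $\lambda\cL(\theta_0)\le\varrho$. Hence \eqref{system} holds on $\mathcal S$, and there $\lambda\sqrt f\le\sqrt{2\varrho}=1/(8\fm^4)$. Consequently, on $\mathcal S$,
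\begin{equation}\label{drift}
\langle\nabla\cL,\bar g\rangle\le-\frac{\lambda f}{\fm}-3\lambda\fm U+\frac{\lambda}{2\fm}\Big(\frac f2+\frac{3U}2\Big)\le-\frac{\lambda}{2\fm}\cL.
\end{equation}

\subsection{Single-trajectory analysis}

Consider a run of length $n$, with time counted from its start. Fix $\Lambda\ge\max\{N,1/\lambda,\log(n/\delta)\}$, and write $x\lessapprox y$ for $x\le\Lambda^{O(1)}y$.

\begin{lemma}\label{poisson}
(a) Let $\varphi(\theta,\xi,\omega)$ be a polynomial map of degree $O(1)$ with $N^{O(1)}$ components and coefficients $\lesssim\fc$. Let $\bar\varphi(\theta)$ be its stationary mean. There is a function $\chi$ such that
\[
\varphi(\theta,\xi,\omega)-\bar\varphi(\theta)=\chi(\theta,\xi)-\chi(\theta,\xi^+)+m.
\]
For tame $D$ and $|\theta|,|\xi|\lessapprox1$, both $\chi$ and its derivative are $\lessapprox\fc$, and $m$ is a mean-zero polynomial in $\omega$ of degree $O(1)$ with coefficients $\lessapprox\fc$.

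(b) Let $m_t$ be such polynomials in $\omega_t$, with $\mathcal F_t$-measurable coefficients $\lessapprox\fc$. For deterministic weights $w_t$, with probability at least $1-e^{-4\Lambda}$, we have $|\sum_tw_tm_t|\lessapprox\fc(\sum_tw_t^2)^{1/2}$.
\end{lemma}

\begin{proposition}\label{run}
Suppose $D_0$ is tame, $|\theta_0|\lesssim1$, $\lambda\le1$, $\lambda|\theta_0|^2$ is small, and $\hat G\asymp I$. Suppose $|\xi_0|\lessapprox1$ and the past satisfies $|o_{-i}|\lessapprox i$ for $i\ge1$. Suppose finally that
\[
\nu:=\sqrt\beta/\sigma^2+\eH/\sigma^3
\]
is at most a sufficiently large negative power of $\Lambda$. Then, with conditional probability at least $1-\delta$, throughout the run $D_t$ is tame, $|\xi_t|,|o_t|\lessapprox1$, and
\[
|\theta_t|\lessapprox e^{-\beta t/\Lambda^{O(1)}}|\theta_0|+\nu,\qquad\sum_{i<t}(c_i-J^*)\lessapprox n\sigma^2+\sqrt n+n\eH.
\]
The exponent in the bound on $|\xi_t|,|o_t|$ does not depend on the exponent in the bound on the past.
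\end{proposition}

\begin{proof}
Let $\mathcal S'$ be a small neighborhood of $\mathcal S$, of fixed radius $N^{-O(1)}$, on which $D$ is tame. On $\mathcal S'$ we have $|\theta|\lessapprox1$. By Lemma~\ref{decay}(a) and \eqref{mean}, the first two derivatives of $\cL$ and $\bar g$ are $\lessapprox1$ there. On $\mathcal S$, also $|\theta|,|\nabla\cL|,|\bar g|\lessapprox\sqrt\cL$.

Define the filtered noise and the corrected iterate by
\[
b_0=0,\qquad b_{t+1}=(1-\beta)b_t+\beta(g_t-\bar g(\theta_t)),\qquad\tilde\theta_t=\theta_t-b_t.
\]
Then
\begin{equation}\label{tilde}
\tilde\theta_{t+1}=\tilde\theta_t+\beta\big(\bar g(\tilde\theta_t+b_t)+b_t\big).
\end{equation}
Call time $t$ \emph{good} if
\[
|\xi_t|\le\Lambda^{a_1},\qquad|b_t|\le\Lambda^{a_2}\nu,\qquad\tilde\theta_t\in\mathcal S.
\]
We choose $a_1$ first, then $a_2$, and then the upper bound on $\nu$. That last choice ensures that at a good time $\theta_t$ lies within half the radius of $\mathcal S'$ from $\mathcal S$. Time $0$ is good. Let $I_t$ indicate that times $0,\dots,t$ are all good; it is $\mathcal F_t$-measurable.

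Apply Lemma~\ref{poisson}(a) to $g$, with $\fc=\sigma^{-2}$, and call the resulting terms $m_t$. By Gaussian concentration, Lemma~\ref{poisson}(b) and a union bound, with probability at least $1-2ne^{-4\Lambda}$, for all $t<n$,
\begin{equation}\label{event}
|\omega_t|\le\Lambda^2,\qquad\Big|\sum_{i\le t}\beta(1-\beta)^{t-i}I_im_i\Big|\lessapprox\frac{\sqrt\beta}{\sigma^2}.
\end{equation}
On this event we show that $I_t=1$ implies $I_{t+1}=1$.

\emph{The state.} For $i\le t$ we have $|o_i|\lessapprox1$. The decay of $\Theta_i$ and the bound on the past give $|r_i|\lessapprox\eH$. Hence
\begin{equation}\label{rem}
|\xi_{i+1}-\xi_i^+|\lessapprox\eH/\sigma,
\end{equation}
and the left side is at most $1$ by the choice of $\nu$.

Let $\mathcal X_i$ be the matrix of Lemma~\ref{decay}(a) for $\hat A_{D_i}$. Since $|D_{i+1}-D_i|\lessapprox\beta$, we have $\|\mathcal X_{i+1}-\mathcal X_i\|\lessapprox\beta$. Therefore
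\[
|\xi_{i+1}|_{\mathcal X_{i+1}}\le(1-N^{-O(1)})|\xi_i|_{\mathcal X_i}+N^{O(1)}\Lambda^2.
\]
It follows that $|\xi_{t+1}|\lesssim|\xi_0|+\Lambda^2$. The exponent here depends only on tameness, and this fixes $a_1$.

\emph{The noise.} By \eqref{rem}, $|g_i-g(\theta_i,\xi_i,\omega_i)|\lessapprox\eH/\sigma^3$. Also $|\theta_{i+1}-\theta_i|\lessapprox\beta/\sigma^2$, so the segment between these iterates lies in $\mathcal S'$. The derivative bound on $\chi$ gives
\[
\big|g_i-\bar g(\theta_i)-m_i-\chi(\theta_i,\xi_i)+\chi(\theta_{i+1},\xi_{i+1})\big|\lessapprox\frac{\beta}{\sigma^4}+\frac{\eH}{\sigma^3}\le2\nu.
\]
Multiply by $\beta(1-\beta)^{t-i}$ and sum over $i\le t$. These weights sum to at most $1$ and increase to $\beta$. Summation by parts thus bounds the contribution of the $\chi$ terms by $2\beta\max|\chi|\lessapprox\beta/\sigma^2$. With \eqref{event} we obtain $|b_{t+1}|\lessapprox\nu$. The exponent does not involve $a_2$, and this fixes $a_2$.

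\emph{The parameters.} The steps in \eqref{tilde} are $\lessapprox\beta$, so they stay in $\mathcal S'$. For $i\le t$, write $\cL_i=\cL(\tilde\theta_i)$. Taylor's formula and \eqref{drift} give
\begin{align*}
\cL_{i+1}&\le\Big(1-\frac{\beta\lambda}{2\fm}\Big)\cL_i+\Lambda^{O(1)}\Big(\beta\sqrt{\cL_i}\,|b_i|+\beta^2(\cL_i+|b_i|^2)\Big)\\
&\le\Big(1-\frac{\beta\lambda}{4\fm}\Big)\cL_i+\Lambda^{O(1)}\beta\nu^2.
\end{align*}
Thus
\begin{equation}\label{lyap}
\cL_{t+1}\le e^{-\beta\lambda(t+1)/(4\fm)}\cL_0+\Lambda^{O(1)}\nu^2\le\cL_0+\varrho.
\end{equation}
So time $t+1$ is good, and the induction is complete. The bound on $|\theta_t|$ follows from \eqref{lyap} and the bound on $b_t$.

For the cost bound, sum \eqref{bellman}. The boundary term is $\lessapprox1$, each $|u_i+K_*s_i|_{R_*}^2=\sigma^2|v_i|_{R_*}^2$ is $\lessapprox\sigma^2$, and $|\rho_i|\lessapprox\eH$. Lemma~\ref{poisson}(b) bounds all partial sums of $I_i\mu_i$ by $\Lambda^{O(1)}\sqrt n$, outside an event of probability $ne^{-4\Lambda}$. Lemma~\ref{trunc}(c) replaces $J_H$ by $J^*$. The total failure probability is at most $3ne^{-4\Lambda}\le\delta$.
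\end{proof}

\subsection{Global convergence analysis}

\begin{proof}[Proof of Theorem~\ref{t1}]
Since $\sigma=1$, both $\sT$ and $\sT^{-1}$ have norm $\lesssim1$, so $\hat G\asymp I$. By Lemma~\ref{trunc}(a), $D_0$ is tame and $|\theta_0|\lesssim1$. Thus $\lambda|\theta_0|^2$ is small when $a$ is large. The past is zero, and $|\xi_0|\lesssim|e_0|\le\Lambda^2$ with probability at least $1-\delta/2$. Finally, $\eH\le1/T$, so $\nu\le2\sqrt{\Lambda^a/T}\le2\Lambda^{-a}$.

Apply Proposition~\ref{run} with confidence level $\delta/2$. As $\beta T=\Lambda^a$, its exponential factor at time $T$ is at most $e^{-\Lambda}\le1/T$. Hence $|D_T|^2\lessapprox\Lambda^a/T$, and \eqref{gap} finishes the proof.
\end{proof}

\subsection{Regret analysis}

Two lemmas connect consecutive epochs.

\begin{lemma}[Change of epoch]\label{change}
Let $H\le H'\le2H$ and $\sigma'\in\{\sigma,\sigma/2\}$, and suppose $\eH/\sigma^2$ is small. After line 3 of Algorithm~\ref{alg2}, the error $\theta'$ in the coordinates of $(H',\sigma')$ satisfies $|\theta'|\lesssim|\theta|+\eH/\sigma^2$.
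\end{lemma}

\begin{lemma}[Calibration]\label{calib}
Hold a tame $D$ fixed for $2\tau\le n$ steps. Suppose $|s_0|\lessapprox1$, $|o_{-i}|\lessapprox i$ and $\log(1/\sigma)\le\Lambda$. Suppose $1/\tau$ and $\eH/\sigma$ are at most a sufficiently large negative power of $\Lambda$. Then, with conditional probability at least $1-\delta$,
\[
|o_t|\lesssim|s_0|+\Lambda^2\quad(0\le t<2\tau),\qquad|\xi_{2\tau}|\lesssim\Lambda^2,\qquad\hat G\asymp I.
\]
The exponents in these conclusions depend only on the exponent in $f(D)\lesssim1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t2}]
For use in Theorem~\ref{t3}, we allow any initial past with $|o_{-i}|\le\kappa^2i$.

Let $\delta_j=2^{-j-3}\delta$. Since $H_0$ is logarithmic in $\Lambda_0$, for each $a$ we can choose $a'$ so that
\[
\Lambda_0\ge\max\{(\kappa H_0)^a,\ 4+2a\log\Lambda_0+\log(1/\delta)\}.
\]
Using $\Lambda_j\le\Lambda_0^{j+1}$, we obtain
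\[
\Lambda_j\ge\max\{\kappa H_j,1/\lambda,\log(n_j/\delta_j)\},\qquad\varepsilon_{H_j}\le\beta_j.
\]
For either exploration schedule, the value of $\nu$ in epoch $j$ is therefore at most
\[
\bar\nu_j:=2\sqrt{\beta_j}/\sigma_j^2\le2\Lambda_j^{-a/2}.
\]
The sequence $\bar\nu_j$ is decreasing.

We claim that Proposition~\ref{run} applies in every epoch, with $\Lambda=\Lambda_j$, confidence level $\delta_j$, and exponents independent of $j$ and $a$. For epoch $0$ this is checked as in Theorem~\ref{t1}, now with $|\xi_0|\lesssim1+|e_0|$.

Suppose the conclusions hold through epoch $j-1$. That epoch has $\beta_{j-1}n_{j-1}\ge\Lambda_{j-1}^a$, so it ends with $|\theta|\lessapprox\bar\nu_{j-1}$. By Lemma~\ref{change}, the same estimate holds in the coordinates of epoch $j$. Since $\bar\nu_{j-1}\le2\Lambda_j^{-a/4}$, the new error is small. In particular $|\theta|\le1$, and $f(D)\le1$ by Lemma~\ref{geom}.

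The new window lies inside the preceding learning phase, so it is bounded by Proposition~\ref{run}. Lemma~\ref{calib} now supplies the hypotheses on $\xi_0$ and $\hat G$.

The exponents do not accumulate. Those for $\xi_0$ and $\hat G$ depend only on $f(D)\le1$. They determine the signal bound during learning, which in turn determines the signal bound during the next calibration. These two bounds give the hypothesis on the past, and neither depends on it. So one sufficiently large $a$ serves all epochs, and the claim follows. The total failure probability is at most $\delta/2+2\sum_j\delta_j=\delta$.

Throughout epoch $j\ge1$ we thus have $|o_t|\lessapprox1$ and $|\theta_t|\lessapprox\bar\nu_{j-1}$. By \eqref{gap}, $K_t$ is stabilizing and
\[
J(K_t)-J^*\lessapprox16^{-j}/\sigma_j^2.
\]
This also holds for $j=0$, by tameness. From now on $a$ is fixed and exponents may depend on it. A time $t\ge1$ in epoch $j$ satisfies $16^{j-1}\le t\lessapprox16^j$, and $\Lambda_j\le\Lambda_0(2+\log t)$. This proves both bounds on $J(K_t)-J^*$.

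For $\sigma_j=2^{-j}$, the regret of any initial part of epoch $j$ is
\[
\lessapprox\tau_j+n_j\sigma_j^2+\sqrt{n_j}+n_j\varepsilon_{H_j}\lessapprox4^j.
\]
Summing over epochs and using $4^j\le4\sqrt t$ proves the regret bound.
\end{proof}

\subsection{Removing prior knowledge}

\begin{proof}[Proof of Theorem~\ref{t3}]
A stabilizing gain with rational entries exists. Indeed, choose $K_x$ with $A-BK_x$ stable and write $u_t=-K_xx_t$ as a filter of the past $o_{t-i}$. Its series $M$ and the inverse $M^{-1}$ are both summable. By a Neumann series, the inverse stays summable after truncating the filter far enough and rounding finely enough.

\emph{The rule.} List the rational gains of all window lengths so that each appears infinitely often. In round $j=2,3,\dots$, let $K$ be the current candidate. Index the past by its lag, and let $Y_j$ be the smallest number at least $j^2$ such that $|o_{-i}|\le Y_j+j^2i$ for all $i\ge1$.

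Apply $u_t=-Ks_t+\zeta_t$ for $2\tau$ steps, where $\tau=j^6\lceil Y_j\rceil$. The candidate \emph{passes} if afterwards the observation at every lag $i\ge1$ has norm at most $j^2i$. If it fails, move to the next candidate. If it passes and its window is at most $j$, run Algorithm~\ref{alg2} with decreasing exploration for $2^j$ steps, using $K_0=K$, $\kappa=j$ and $\delta=2^{-j}$.

Below, $C_K$ denotes constants that depend only on $K$ and the control problem.

\emph{Non-stabilizing candidates are discarded.} For large $i$, the entries of $(M_K^{-1})_i$ are exponential polynomials in $i$. If $K$ is not stabilizing, some entry contains a mode $\alpha^i$ with $|\alpha|\ge1$. A fixed finite linear combination of shifts of that entry equals $\alpha^i$. Hence $\sum_{i<n}|(M_K^{-1})_i|^2\ge n/C_K$ for large $n$.

Given the past, the last observation of the test is Gaussian, and for large $j$ one of its coordinates has variance at least $j^6/C_K$. The conditional probability of passing is then at most $C_K/j$. So the candidate is eventually discarded, almost surely.

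\emph{Stabilizing candidates rarely fail.} If $K$ is stabilizing, \eqref{loop} shows that at step $t$ of the test, $o_t$ is conditionally Gaussian with covariance at most $C_KI$ and mean of norm at most $C_KY_je^{-t/C_K}$. For large $j$, this mean is at most $1$ at final lags $i\le\tau$, and at most $i$ at final lags $\tau<i\le2\tau$. Observations made before the test pass automatically, since $Y_j\le2\tau j^2$. The failure probability is thus at most
\[
\sum_{i\ge1}C_Ke^{-j^4i^2/C_K}\le2^{-j}
\]
for large $j$, whatever the past.

By Markov's inequality, the test costs at most $C_Kj^2(Y_j^2+\tau)$, except with probability $j^{-2}$. For large $j$, Assumption~\ref{ass} holds with $\kappa=j$. After a pass, the past satisfies the condition in the proof of Theorem~\ref{t2}, so that theorem's conclusion fails with probability at most $2^{-j}$.

\emph{Conclusion.} There are countably many candidates. By Borel--Cantelli, almost surely each stabilizing candidate meets only finitely many of these three exceptional events. A fixed stabilizing candidate occurs infinitely often in the list, so switching stops, and it stops at a stabilizing candidate.

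In every sufficiently late round, the test is passed and the signals during learning are at most $j^{O(1)}$. Hence $Y_{j+1}\le j^{O(1)}$. Any initial part of a late round $j$ then has regret at most $2^{j/2}j^{O(1)}$, with an absolute exponent, and the round starts after time $2^{j-1}$. The finitely many earlier rounds have finite cost. Summing over rounds, and enlarging $b$ if needed, proves the theorem.
\end{proof}

\section{Proof of Lemmas}\label{appB}

\begin{proof}[Proof of Lemma~\ref{decay}]
(a) We have $X^\top\mathcal XX=\mathcal X-I\preceq(1-1/\|\mathcal X\|)\mathcal X$. This gives the contraction, which persists under small perturbations, and the geometric decay of $X^j$. The product rule gives the bounds on derivatives.

(b) Let $d$ be the dimension and let the spectral radius be at most $e^{-1/\tau}$, with $1\le\tau\lesssim1$. In Schur form, $X$ is a diagonal matrix of norm at most $e^{-1/\tau}$ plus a strictly triangular matrix of norm at most $2$. In the expansion of $X^j$, every product with $d$ or more strictly triangular factors vanishes. So for $j\ge d$,
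\[
\|X^j\|\le\sum_{i<d}\binom ji2^ie^{-(j-i)/\tau}\le(2j)^de^{-(j-d)/\tau}.
\]
This is at most $1/2$ for some $j_0=O(d^2\tau^2)$. Since $\|X\|\le1$, it follows that $\|X^j\|\le2^{-\lfloor j/j_0\rfloor}$ for all $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{trunc}]
Let $M_K^H$ be the series \eqref{loop} for the truncated model. Then $\|M_K-M_K^H\|_1\le\kappa^2\eH$. By a Neumann series, if either inverse has norm $\lesssim1$, then so does the other, and the two inverses differ by $\lesssim\eH$.

(a) This gives $\|(M_{K_0}^H)^{-1}\|_1\lesssim1$. An initial window $s_0$ acts as a forcing term of total size $\lesssim|s_0|$. Hence $\sum_t|o_t|\lesssim|s_0|$ along the noiseless trajectory, which proves the claims on $K_0$.

Thus $(\sA,\sB)$ is stabilizable. The pair $(\sA,\sC)$ is detectable, because zero inputs and outputs empty the window in $H$ steps. Under these two conditions and $Q,R\succ0$, the Riccati equation has a stabilizing positive semidefinite solution, which is the optimal cost matrix \cite{kucera}. Identity \eqref{square} is that equation with the square completed.

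(b) The bound on $K$ follows from $P_K\succeq K^\top RK$. Each observation lies in at most $H$ windows. Therefore, along a noiseless trajectory,
\[
\sum_t|s_t|^2\le H\big(|s_0|^2+\kappa\,s_0^\top P_Ks_0\big)\lesssim|s_0|^2.
\]
So $\sA_K$ decays and $\|(M_K^H)^{-1}\|_1\lesssim1$. By the first paragraph, $K$ is stabilizing. Finally,
\[
J(K)=\sum_i\big|\diag(Q,R)^{1/2}(M_K^{-1})_i\diag(S,0)^{1/2}\big|^2,
\]
and the same expression with $M_K^H$ equals $\Tr(P_KW)$.

(c) Let $\pi$ be a causal controller with $J(\pi)<\infty$, started from a zero past. Then $\sum_{t<T}|z_t|^2\lesssim\sum_{t<T}c_t$, and Young's convolution inequality gives $\sum_{t<T}|r_t|^2\lesssim\eH^2\sum_{t<T}c_t$. Summing \eqref{bellman} and taking expectations yields
\[
TJ_H\le(1+N^{O(1)}\eH)\,\E\sum_{t<T}c_t+\E|s_T|_{P_*}^2.
\]
The last term has bounded Ces\`aro averages, so it is bounded along a subsequence. Hence $J_H\le(1+N^{O(1)}\eH)J(\pi)$. Take the infimum over $\pi$ and use $J^*\le J(K_0)\lesssim1$.

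(d) The upper bound follows from (b). Let $M=M_{K_*}^H$, so that $\|M\|_1\lesssim1$. On the unit circle, the stationary process $o_t$ has spectral density
\[
M^{-1}\diag(S,\sigma^2I)(M^{-1})^*\succeq\frac{\sigma^2}{\kappa\|M\|_1^2}I.
\]
By Parseval's identity, the covariance of any finite window satisfies the same lower bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{geom}]
By \eqref{white}, $\|\hat A\|\le1$ and $\hat B\hat B^\top\preceq\hat W\preceq I$. The matrix $\hat A$ has the eigenvalues of $\sA_{K_*}$, which decays. So $\hat A$ decays by Lemma~\ref{decay}(b), and $\sum_j\|\hat A^j\|\lesssim1$ uniformly in $\sigma$.

(a) Equation \eqref{XD} gives
\begin{equation}\label{fsum}
f(D)=\sum_j|R_*^{1/2}D\hat A_D^j|^2.
\end{equation}
In particular, $|D|^2\le\sum_j|D\hat A_D^j|^2\le\kappa f(D)$. We use the two identities
\[
\hat A^j-\hat A_D^j=\sum_{i<j}\hat A^{j-1-i}\hat BD\hat A_D^i=\sum_{i<j}\hat A_D^i\hat BD\hat A^{j-1-i}.
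\]
The first identity and Young's inequality show that $\hat A_D$ decays. Hence $\Sigma_D=\sum_j\hat A_D^j\hat W(\hat A_D^j)^\top\lesssim I$. Small perturbations of $D$ are tame by Lemma~\ref{decay}(a) and \eqref{fsum}.

For a unit vector $w$, \eqref{white} gives $\sum_j|w^\top\hat A^j\hat W^{1/2}|^2=1$. Also $\sum_i|w^\top\hat A_D^i\hat B|^2\le w^\top\Sigma_Dw$. The second identity and Young's inequality therefore give
\[
1\le(w^\top\Sigma_Dw)^{1/2}\Big(1+\|D\|\sum_j\|\hat A^j\|\Big).
\]
Thus $\Sigma_D\asymp I$. Since $\psi=(\xi,-D\xi+\zeta)$, also $Z_D\asymp I$. Finally, $P_K-P_*=\sigma^2\Sigma^{-1/2}X_D\Sigma^{-1/2}$ has norm $\lesssim1$ by Lemma~\ref{trunc}(d).

(b) Equation \eqref{fsum} and part (a) give $f\asymp|D|^2$. From $E_D=R_*D-\hat B^\top X_D\hat A_D$ we get $|E_D|\lesssim|D|+f\lesssim\sqrt f$.

For the converse, the quadratic form $\Psi_D$ evaluated at $(\xi,-D\xi+w)$ equals
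\[
\xi^\top X_D\xi-2w^\top E_D\xi+w^\top\Psi_D^{22}w\ge\xi^\top X_D\xi-\kappa|E_D\xi|^2.
\]
Taking $w=D\xi$ gives $X_D\preceq\hat A^\top X_D\hat A+\kappa E_D^\top E_D$. Iterating and taking traces gives $f\lesssim|E_D|^2$.

(c) Differentiating \eqref{XD} in a direction $V$ gives
\[
\mathrm dX_D[V]=\sum_j(\hat A_D^j)^\top(V^\top E_D+E_D^\top V)\hat A_D^j.
\]
Both claims follow, with $\Gamma_D=\sum_j\hat A_D^j(\hat A_D^j)^\top$.

(d) Put $\tilde\Delta=Z_D^{1/2}\Delta Z_D^{1/2}$, $\tilde\Phi=Z_D^{-1/2}\Phi_DZ_D^{1/2}$ and $V=\tilde\Delta-\tilde\Phi^\top\tilde\Delta\tilde\Phi$. The expression in (d) is $\langle\tilde\Delta,V\rangle$. Stationarity gives $Z_D\succeq\Phi_DZ_D\Phi_D^\top$, so $\|\tilde\Phi\|\le1$. Hence
\[
2\langle\tilde\Delta,V\rangle=|V|^2+|\tilde\Delta|^2-|\tilde\Phi^\top\tilde\Delta\tilde\Phi|^2\ge|V|^2.
\]
Since $\Phi_D^j=\binom I{-D}\hat A_D^{j-1}F$ for $j\ge1$, and $Z_D\asymp I$, the matrix $\tilde\Phi$ decays. Then $\tilde\Delta=\sum_j(\tilde\Phi^j)^\top V\tilde\Phi^j$ gives $|\Delta|\lesssim|V|$.
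\end{proof}

\begin{proof}[Proof of Lemma~\ref{poisson}]
(a) Let $\phi(\theta,x,V)$ be the mean of $\varphi$ when $\xi\sim\mathcal N(x,V)$ and $\omega$ is an independent standard Gaussian. By the Gaussian moment formula, $\phi$ is a polynomial of degree $O(1)$ with coefficients $\lesssim\fc$. Define
\[
\chi(\theta,\xi)=\sum_{j\ge0}\Big[\phi\big(\theta,\ \hat A_D^j\xi,\ \Sigma_D-\hat A_D^j\Sigma_D(\hat A_D^j)^\top\big)-\phi(\theta,0,\Sigma_D)\Big].
\]
Every monomial in the $j$th bracket contains an entry of $\hat A_D^j$. By Lemma~\ref{decay}(a), the series and its derivative converge and are $\lessapprox\fc$. Moreover, $\chi$ is a polynomial in $\xi$ of degree $O(1)$ with coefficients $\lessapprox\fc$.

The $j$th bracket is the mean of $\varphi-\bar\varphi$ after $j$ steps of the truncated chain with $\theta$ frozen. Hence $\chi(\theta,\xi)-\E_\omega\chi(\theta,\xi^+)=\E_\omega\varphi-\bar\varphi$, which says that $m$ has mean zero.

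(b) For scalar martingale differences $X_t$ and $\ell\ge2$, Burkholder's inequality \cite{burkholder} and Minkowski's inequality give
\[
\Big\|\sum_tX_t\Big\|_{L^\ell}\le\ell\Big(\sum_t\|X_t\|_{L^\ell}^2\Big)^{1/2}.
\]
Each coordinate of $m_t$ has $L^\ell$ norm $\lessapprox\fc\,\ell^{O(1)}$. Take $\ell=4\Lambda$, sum over coordinates, and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{change}]
Regard the $H$-truncated model as a model on windows of length $H'$. Its matrices $P_*,K_*,\Omega_*$ are then padded with zeros, and its dynamics differ from those of the $H'$-truncated model by $\lesssim\eH$. Both optimal closed loops decay, by the argument for Lemma~\ref{trunc}(b).

By Lemma~\ref{decay}(a), each optimal gain is stable in the other model, and its cost matrix changes by $\lesssim\eH$. Optimality in both directions gives $\|P_*'-P_*\|\lesssim\eH$. The same bound follows for the changes in $\Omega_*$, in $K_*=(\Omega_*^{22})^{-1}\Omega_*^{21}$, in $J_H$, and in the stationary covariance at a common $\sigma$.

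Reducing $\sigma$ reduces that covariance. Since $G_*\gtrsim\sigma^2I$ and $\eH/\sigma^2$ is small, the block of $G_*'$ belonging to the old window is at most $2G_*$. The three components of $\theta$ have norms
\[
\frac{|(K-K_*)\Sigma^{1/2}|}{\sigma},\qquad\frac{|G_*^{1/2}(\Omega-\Omega_*)G_*^{1/2}|}{\sigma^2},\qquad\frac{|\eta-J_H-\sigma^2\Tr R_*|}{\sigma^2}.
\]
The padded differences $K-K_*$ and $\Omega-\Omega_*$ involve only the old window. This proves the claim for the first two components. For the third, the adjusted estimate $\eta'$ satisfies
\[
\eta'-J_H-\sigma'^2\Tr R_*=(\eta-J_H-\sigma^2\Tr R_*)-(\sigma^2-\sigma'^2)\Tr(\Omega^{22}-R_*),
\]
and $\Omega^{22}=\Psi^{22}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{calib}]
Both $\sA_K$ and $\hat A_D$ decay, by Lemmas~\ref{trunc} and~\ref{geom}. Work on the event that all $|\omega_t|\le\Lambda^2$.

As long as $|r_t|\le1$, equation \eqref{window} gives $|s_t|,|o_t|\lesssim|s_0|+\Lambda^2$. This in turn gives $|r_t|\lessapprox\eH$, so both bounds hold throughout by induction. Hence \eqref{rem} holds, with left side at most $1$, and
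\[
|\xi_t|\lesssim e^{-t/N^{O(1)}}|s_0|/\sigma+\Lambda^2.
\]
For $\tau\le t\le2\tau$ the right side is at most $2\Lambda^2$.

Apply Lemma~\ref{poisson} to $\varphi=\psi\psi^\top$ on these last $\tau$ steps, with weights $1/\tau$. Stop the martingale when the bound on $\xi_t$ first fails. Since $D$ is constant, the $\chi$ terms telescope up to the error \eqref{rem}. We obtain
\[
|\hat G-Z_D|\lessapprox\tau^{-1/2}+\eH/\sigma.
\]
By hypothesis this error is at most half the smallest eigenvalue of $Z_D$, so $\hat G\asymp I$. The failure probability is at most $(2\tau+1)e^{-4\Lambda}\le\delta$.
\end{proof}

\end{document}
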